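# A Classification of Production Technologies with Polyhedral Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shadow Simplex method for infinite linear programs requires extendable finite-horizon truncations. In single-product planning, one inventory inequality per period secures this. We determine the multi-product technologies for which finitely many inequalities per period always do. The model has a fixed technology matrix, time-varying real capacities on each activity and inventory, and time-varying net demands of either sign. We prove a dichotomy: either one finite list of left-hand sides works for every feasible instance and every period, or some instance with bounded data has a non-polyhedral shadow. For an indecomposable matrix of rank at least four without proportional rows or columns, the first case holds exactly when the matrix or its transpose is, up to scaling, a signed network or a ring with arbitrary gain. It always holds in rank at most two, and in rank three it is decided by the finiteness of a subgroup of $PGL_2(R)$. Among connected acyclic bills of materials with at least four items, only pure assembly and pure distribution systems qualify.

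## 1 Introduction

In this paper, we ask which infinite-horizon production planning problems can be put in the form needed by the Shadow Simplex method of Ghate, Sharma and Smith [10]. That method solves a countably infinite linear program (CILP) by pivoting on finite-dimensional projections, or *shadows*, of its feasible region. Extreme points of shadows lift to extreme points of the whole region [4]. To obtain a description of the shadows, [10] assumes that finite-horizon truncations are *extendable*: each of their feasible solutions has a feasible infinite continuation.

Truncations of a planning problem need not have this property, since a short plan may leave too little stock for a later peak in demand. For a single product, [10] repairs this with one "sufficient inventory" inequality per period, and observes that the device often works when inventories link the periods. It is natural to ask exactly when it works. Later Simplex methods for infinite linear programs [9, 11, 15] impose other structural conditions, and to our knowledge the question has not been studied.

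Some positive cases follow from classical results. If the activities ship goods through a network, cut conditions [8] supply the inequalities. Bisubmodular polyhedra [3] do the same for signed networks. In the transposed situation one can use the fact that systems of inequalities $\pm z_j\pm z_k\le b$ are closed under projection [14]. In control theory, fixed lists of facet normals are a standard tool for approximating invariant sets [12]. The closest classification results that we know concern different conditions. Danilov and Koshevoy [6] relate classes of polyhedra whose sums and intersections respect the integer lattice to unimodular systems. Abe and Dimca [1] classify line arrangements with several modular points, a condition that amounts to closure under Fourier–Motzkin elimination with redundant inequalities retained.

We answer the question for every fixed real technology matrix, when capacities and net demands are arbitrary real sequences and net demands may have either sign (Theorem 3.1). Apart from signed networks, their transposes and matrices of rank at most two, there are just two further sources of indecomposable examples. One consists of rings with an arbitrary gain and their transposes. The other occurs only in rank three. Every remaining technology has a bounded instance that no finite number of valid inequalities per period can repair. This necessity statement is our main contribution. Total unimodularity of the technology turns out to be neither necessary nor sufficient. For rational matrices the criterion can be tested in polynomial time.

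The proof rests on one observation. If one inventory is held fixed, then an activity can release it and fix another instead, which applies a linear map to the remaining inventories. Closed sequences of such moves form a group, in the manner of classical groups of projectivities and of sliding puzzles on graphs [16]. Certain elements of infinite order produce shadows with infinitely many faces. The same moves also simulate a technology of rank one less, and this permits an induction on the rank.

## 2 Problem Formulation, Preliminary Results and Examples

Fix a real $d\times n$ *technology matrix* $M$. One unit of activity $j$ adds $M_{ij}$ units of item $i$, with negative entries denoting consumption. With activity levels $x_t\in R^n$ and inventories $y_t\in R^d$, we consider

$$(MP)\quad \min\sum_{t=1}^\infty \alpha^{t-1}(c_t\cdot x_t+c'_t\cdot y_t)$$

$$y_{t-1}+Mx_t-y_t=D_t,\qquad 0\le x_t\le P_t,\qquad 0\le y_t\le I_t,\qquad t=1,2,\ldots$$

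Here $0<\alpha<1$ and the cost vectors are bounded. They play no further role. An *instance* consists of $y_0\in R^d$, net demands $D_t\in R^d$ and finite capacities $P_t,I_t\ge0$. It is *bounded* if these three sequences are bounded. Let $F$ be the feasible region, $F_N$ its shadow on the variables of the first $N$ periods, and $T_N\supseteq F_N$ the polytope defined by the constraints of those periods.

**Definition 2.1.** *$M$ is* tame *if there is a finite set $\Pi\subset R^d$ with the following property. For every feasible instance there are numbers $\Delta_N(\pi)$ such that*

$$F_N=T_N\cap\{\pi\cdot y_N\ge\Delta_N(\pi)\ \text{ for all }\pi\in\Pi\},\qquad N=1,2,\ldots$$

*$M$ is* wild *if, for some feasible bounded instance, $F_1$ is not a polytope.*

**Remark 2.2.** *If $M$ is tame, the inequalities above are valid, and adding them makes every finite-horizon truncation extendable. Every feasible bounded instance then meets the assumptions of [10]. If $F_1$ is not a polytope, auxiliary variables cannot help either. Indeed, suppose the feasible region of some CILP projects onto $F$. An extendable truncation of it containing $x_1,y_1$ would be a polyhedron that projects onto $F_1$.*

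It is convenient to specify instances in the symmetric form

$$v_0=0,\qquad v_t=v_{t-1}+M\xi_t,\qquad |\xi_t|\le a_t,\qquad |v_t|\le b_t, \tag{1}$$

where the inequalities are componentwise and $a_t,b_t\ge 0$. Put $b_0=0$, $x_t=\xi_t+a_t$ and $y_t=v_t+b_t$. Then (1) becomes the feasible instance with $P_t=2a_t$, $I_t=2b_t$ and $D_t=b_{t-1}+Ma_t-b_t$.

We next describe a technology without coordinates.

**Definition 2.3.** *A* frame *$S=(U,\mathcal P,\mathcal H)$ consists of a finite-dimensional real vector space $U$, a set $\mathcal P$ of non-zero vectors spanning $U$, and a set $\mathcal H$ of non-zero functionals spanning $U^*$. The sets may be infinite, and proportional members are regarded as the same. The* rank *of $S$ is $\dim U$. Its* graph *joins $h\in\mathcal H$ to $p\in\mathcal P$ when $h(p)\ne0$. Its* dual *is $(U^*,\mathcal H,\mathcal P)$.*

The frame of $M$ consists of the column space $V$, the non-zero columns, and the non-zero restrictions to $V$ of the coordinate functionals. The frame of $M^T$ is isomorphic to its dual.

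The graph of a frame has no isolated vertices. It is disconnected exactly when there is a *splitting* $U=U_1\oplus U_2$ into non-zero subspaces such that each $p$ lies in one summand and each $h$ vanishes on one summand. To obtain the splitting, take the spans of the vectors on the two sides of a disconnection. Their intersection is annihilated by all of $\mathcal H$.

Delete the zero rows and columns of $M$, and keep one row and one column from each proportionality class. The submatrices belonging to the components of the graph are the *blocks* of $M$. The frame of $M$ is the direct sum of the frames of its blocks.

Attach to the vertices of the graph of a frame the spaces $U_h=\ker h$ and $U_p=U/Rp$. For an edge $hp$, the quotient map $U_h\to U_p$ is an isomorphism. Composing these maps and their inverses along a walk gives the *transport* along that walk. For instance, the transport along $h,p,h'$ is

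$$v\mapsto v-\frac{h'(v)}{h'(p)}\,p. \tag{2}$$

A transport $\tau$ carries a functional $f$ to $f\circ\tau^{-1}$.

**Definition 2.4.** *A* holonomy *is the transport along a closed walk. For a connected frame $S$, the group $\Gamma(S)$ consists of the holonomies at a fixed vertex, taken modulo scalars.*

Changing the vertex conjugates the holonomies. For a finite graph they are generated by one closed walk for each edge outside a spanning tree. In the dual frame the attached spaces are the duals of those above, and each holonomy is replaced by its inverse transpose.

We will use one computation repeatedly. Given a cycle $h,p,h',p',h$ of length four, scale so that $h(p)=h(p')=h'(p)=1$. Then $\rho=h'(p')$ equals the *cross ratio* $h(p)h'(p')/(h(p')h'(p))$, which does not depend on the scaling. By (2), the holonomy on $U_h$ is

$$g(v)=v+h'(v)(p'-p),\qquad\text{where } h'(p'-p)=\rho-1. \tag{3}$$

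**Definition 2.5.** *A matrix with $m$ rows is a* signed network *if every column has the form $e_i$ or $e_i\pm e_k$ with $i\neq k$. It is a* ring *with gain $\gamma>0$ if $m\ge3$ and every column has one of the forms*

$$e_i,\qquad e_i\pm e_{i+1}\ \ (i<m),\qquad \gamma e_m\pm e_1.$$

*The words* up to scaling *allow rows and columns to be permuted and multiplied by non-zero numbers.*

### 2.1 Examples

**A totally unimodular wild technology:** Let the columns of $M$ be $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$. Give period 1 ample activity capacities, and divide the later periods into seasons $k=0,1,\ldots$ of three periods each. Require season $k$ to begin at $v=(r_k,0,s_k)$ with $|r_k|,|s_k|\le2^{1-k}$.

In the first period of the season only activity 3 runs, at a level $|\eta_k|\le2^{-k}$. In the second only activity 1 runs, and the third inventory must end at zero. In the third only activity 2 runs, and the second inventory must end at zero. All other bounds are large constants. Then $s_{k+1}=s_k+\eta_k$ and $r_{k+1}=r_k-s_{k+1}$. Since both sequences tend to zero, the feasible starting points are exactly

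$$(r_0,s_0)=-\sum_{k=0}^\infty\eta_k\,(k,1),\qquad|\eta_k|\le2^{-k}.$$

This set has an edge in each direction $(k,1)$.

**A conversion loop:** Let the columns be $e_i-e_{i+1}$ for $i<d$, together with $2e_d-e_1$. Material can circulate any number of times, so one might expect every power of 2 among the coefficients of the valid inequalities. In fact the coefficients $0,\pm1,\pm2$ suffice (Remark 3.4). For $d\ge4$, Theorem 3.1 shows that adding the single activity $e_1-e_3$ makes this technology wild.

## 3 The classification

Call a non-empty family $\mathcal L$ of subspaces of $U$ *closed* for the frame $(U,\mathcal P,\mathcal H)$ if it contains $X+Rp$ and $X\cap\ker h$ whenever $X\in\mathcal L$, $p\in\mathcal P$ and $h\in\mathcal H$.

**Theorem 3.1. Classification:** *The following are equivalent for every real matrix $M$.*

1. *$M$ is tame.*
2. *$M$ is not wild.*
3. *The frame of $M$ has a finite closed family of subspaces.*
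4. *Every block of $M$ satisfies at least one of these conditions:*
   - *(a) its rank is at most two;*
   - *(b) its rank is three and its group $\Gamma\subset PGL_2(R)$ is finite;*
   - *(c) up to scaling, it or its transpose is a signed network or a ring.*

The implication $1\Rightarrow2$ is immediate. Section 3.1 gives $4\Rightarrow3\Rightarrow1$, and Section 3.2 gives $2\Rightarrow4$. The supporting results are proved in Appendix A.

### 3.1 Construction of valid inequalities

**Proposition 3.2.** *Let $\mathcal L$ be a finite closed family for the frame of $M$. For each $X\in\mathcal L$ choose a basis of $X^\perp\subseteq R^d$. Then $M$ is tame, with $\Pi$ the set of these basis vectors and their negatives.*

**Lemma 3.3.** *If every block of $M$ satisfies (a), (b) or (c), then the frame of $M$ has a finite closed family. Moreover, a block of rank three that satisfies (c) also satisfies (b).*

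**Remark 3.4.** *The proof gives $\Pi\subseteq\{0,\pm1\}^d$ when $M$ is a signed network, and $\Pi\subseteq\{0,\pm1,\pm\gamma\}^d$ when $M$ is a ring. The right-hand sides $\Delta_t(\pi)$ are given by (5) below. Like their single-product counterparts in [10], they depend on all future data, and we do not claim that finite information determines them.*

### 3.2 Construction of non-polyhedral shadows

For a subspace $U\subseteq V$, let $\mathcal K(U)$ be the family of compact convex subsets of $U$ that contain $0$. Let $B$ be the unit ball of the maximum norm in $V$. The *elementary operations* of a frame $(U,\mathcal P,\mathcal H)$ are the following maps on $\mathcal K(U)$:

$$K\mapsto K+[-s,s]p,\qquad K\mapsto K\cap\{|h|\le s\}\qquad(p\in\mathcal P,\ h\in\mathcal H,\ s\ge0).$$

For the frame of $M$, each of these is one backward step through a suitable period of (1).

**Definition 3.5.** *A map from $\mathcal K(U)$ to $\mathcal K(V)$ is* realizable *if, for every $r>0$, some finite composition of elementary operations of the frame of $M$ agrees with it on all sets contained in $rB$. A frame on $U\subseteq V$ is* available *if its elementary operations and the map $K\mapsto K\cap U$ on $\mathcal K(V)$ are realizable.*

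Compositions of realizable maps are realizable, because elementary operations preserve uniform boundedness. The frame of a block is available, because its space is the common kernel of the functionals of the other blocks.

Let $S=(U,\mathcal P,\mathcal H)$ be connected, and fix a base $h_0\in\mathcal H$. The *derived frame* $S'=(U_{h_0},\mathcal P',\mathcal H')$ is defined as follows.

- $\mathcal P'$ consists of the transports to $h_0$, along all walks, of the classes $q+Rp\in U_p$ for distinct $p,q\in\mathcal P$.
- $\mathcal H'$ consists of the transports to $h_0$, along all walks, of the restrictions of $h'$ to $U_h$ for distinct $h,h'\in\mathcal H$.

Both sets are invariant under the holonomies at $h_0$. Different bases give isomorphic results, and the construction commutes with duality up to isomorphism.

**Lemma 3.6.** *If $S$ is a connected available frame of rank $r\ge3$, then $S'$ is a connected available frame of rank $r-1$. For every holonomy $g$ at $h_0$, the map $K\mapsto gK$ is realizable.*

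The next lemma generalizes the first example of Section 2.1. It is the only step of the necessity proof that constructs instances.

**Lemma 3.7.** *Suppose $M$ is not wild. Let $S$ be a connected available frame of rank at least three, and let $g$ be a holonomy at $h_0$.*

1. *For every $q\in\mathcal P'$, some positive power of $g$ fixes the line $Rq$.*
2. *If $g$ is diagonalizable over $R$ with exactly two eigenvalues $1$ and $\rho$, then $\rho=-1$.*

**Lemma 3.8.** *Suppose $M$ is not wild. In a connected available frame of rank at least three, every cycle of length four has cross ratio $-1$.*

A *triple of vectors* consists of three distinct members of $\mathcal P$ that span a plane. A *triple of functionals* is defined dually.

**Lemma 3.9.** *Suppose $M$ is not wild, and let $S$ be a connected available frame of rank at least three.*

1. *If some functional of $S$ has three neighbors, then $S'$ has a triple of vectors. If some vector of $S$ has three neighbors, then $S'$ has a triple of functionals.*
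2. *$S$ does not have triples of both kinds.*

**Lemma 3.10.** *Suppose $M$ is not wild. If a block of rank at least three has at most two non-zero entries in each column, or at most two in each row, then it satisfies (c).*

We can now prove $2\Rightarrow4$. Let $S$ be the frame of a block of rank at least three to which Lemma 3.10 does not apply. By the first part of Lemma 3.9, $S'$ has triples of both kinds. By Lemma 3.6 and the second part of Lemma 3.9, $S'$ has rank two. Hence $S$ has rank three.

The plane $U_{h_0}$ contains three distinct members of $\mathcal P'$. By Lemma 3.7, every holonomy has a power that fixes all three lines, and that power is a scalar. Thus every element of $\Gamma(S)$ has finite order. Schur's theorem states that a finitely generated group of complex matrices whose elements all have finite order is finite [5, §36]. It applies because $PGL_2(R)$ embeds in $GL_3(R)$. So (b) holds, and Theorem 3.1 is proved.

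**Corollary 3.11.** *Tameness of a rational matrix can be decided in polynomial time.*

## 4 Application to bills of materials

A *bill of materials* is a non-negative $d\times d$ matrix $A$, where making one unit of item $k$ consumes $A_{ik}$ units of item $i$. We assume that the digraph with arcs $i\to k$ for $A_{ik}>0$ is acyclic and weakly connected. Each item has one production activity, so $M=\mathrm{Id}-A$. In an *assembly system* every item is a direct input to at most one other item. In a *distribution system* every item has at most one direct input.

**Corollary 4.1.** *The matrix $\mathrm{Id}-A$ is tame in exactly the following cases:*

1. *assembly systems;*
2. *distribution systems;*
3. *three items with arcs $1\to2$, $2\to3$, $1\to3$ (after relabeling) and $A_{13}=A_{12}A_{23}$.*

*In all other cases it is wild.*

For example, suppose that one end product uses two components and a second end product uses one of them. Then some bounded sequence of capacities and net demands has a non-polyhedral first shadow, whatever the usage coefficients. The third case has a row and a column with three non-zero entries each. It shows that condition (b) cannot be dropped from Theorem 3.1.

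## 5 Conclusions

We showed that the sufficient inventory inequalities of [10] extend to a short list of multi-product technologies and to no others. There is no intermediate case in which every instance has polyhedral shadows but the inequalities must become more numerous from one instance to the next. Our negative results concern worst-case data: they use non-integer capacities and net demands of either sign. They do not exclude penalty formulations that enlarge the feasible region. We leave open the classifications for bounded integer data and for non-negative demands.

## A Proofs of Technical Results

### A.1 Proof of Proposition 3.2

Call a non-empty polyhedron an *$\mathcal L$-polyhedron* if the direction space of each of its non-empty faces belongs to $\mathcal L$. Since the columns span $V$, we have $V\in\mathcal L$, so every translate of $V$ is an $\mathcal L$-polyhedron. The class is preserved by translation. It is also preserved by adding a segment parallel to a column, because every face of a Minkowski sum is a sum of faces.

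The class is preserved as well by imposing an upper or lower bound on a coordinate, provided the result is non-empty. To see this, let $z$ lie in the relative interior of a face of the new polyhedron. The direction space of that face is the common kernel of the constraints tight at $z$. It therefore equals $X$ or $X\cap\ker h$. Here $X$ is the direction space of the smallest old face containing $z$, and $h$ is the coordinate functional.

Fix a feasible instance and put $w_t=y_0-\sum_{s\le t}D_s$. The balance equations force $y_t\in w_t+V$. For $T\geq t\ge1$, let $K_t^T$ be the set of $y_t\in(w_t+V)\cap[0,I_t]$ from which periods $t+1,\ldots,T$ can be completed. These sets are non-empty and satisfy

$$K_T^T=(w_T+V)\cap[0,I_T],\qquad K_t^T=\big(K_{t+1}^T+D_{t+1}-M[0,P_{t+1}]\big)\cap[0,I_t]. \tag{4}$$

Hence they are bounded $\mathcal L$-polyhedra.

Any bounded $\mathcal L$-polyhedron $Q$ is described by the inequalities $\pi\cdot y\ge\min_{z\in Q}\pi\cdot z$ for $\pi\in\Pi$. Indeed, if $X$ is its direction space, the basis of $X^\perp$ and its negatives describe the affine hull. If a facet has direction space $X'$, some basis vector of $X'^\perp$ is not orthogonal to $X$. With the proper sign, it defines that facet within the affine hull.

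Consequently $K_t=\bigcap_TK_t^T$ is described by the inequalities $\pi\cdot y\ge\Delta_t(\pi)$, where

$$\Delta_t(\pi)=\sup_{T\ge t}\ \min\{\pi\cdot y:y\in K_t^T\}<\infty. \tag{5}$$

Every variable lies in a compact interval. By compactness of the product of these intervals, a point that can be continued to every finite horizon has an infinite continuation. Thus $F_N=T_N\cap\{y_N\in K_N\}$. □

### A.2 Proof of Lemma 3.3

Given closed families for the blocks, the direct sums of their members form a closed family for $M$. The annihilators of the members of a closed family form a closed family for the dual frame. Scaling preserves the isomorphism type of a frame. It therefore suffices to treat the following four cases.

**Rank at most two.** Take $0$, $U$, the lines $Rp$ and the kernels $\ker h$.

**Rank three with $\Gamma$ finite.** In each plane $U_p$, mark the lines spanned by the classes of the other vectors. In each plane $U_h$, mark the kernels of the other functionals. Then mark all transports of these lines. Two transports with the same ends differ by a holonomy, so only finitely many lines are marked.

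Let $\mathcal L$ consist of $0$, $U$, all $Rp$, all $\ker h$, the marked lines of the spaces $U_h$, and the preimages in $U$ of the marked lines of the spaces $U_p$. We check closure under adding $Rp$.

- If $X$ is a plane, the sum is $X$ or $U$.
- If $X=Rq$ with $q\in\mathcal P$, the sum is $X$ or the preimage of a marked line.
- If $X$ is marked in $U_h$ and $h(p)=0$, the sum is $X$ or $\ker h$.
- If $X$ is marked in $U_h$ and $h(p)\ne0$, the sum is the preimage of the transport of $X$ to $U_p$.

Closure under intersection with $\ker h$ is the dual statement.

**Signed networks.** Let the matrix have $m$ rows. We construct a finite family $\mathcal Y$ of subspaces of $R^m$ that contains $R^m$ and is closed under $Y\mapsto Y+Re_i$ and under $Y\mapsto Y\cap p^\perp$ for each column $p$. Those spaces $Y^\perp$ that lie in the column space then form a closed family.

Suppose $Y$ has a basis of vectors with pairwise disjoint supports. The two operations act on this basis as follows.

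- To obtain $Y+Re_i$, set entry $i$ of every basis vector to zero, discard a vector if it vanishes, and add $e_i$.
- At most two basis vectors are not orthogonal to $p$. To obtain $Y\cap p^\perp$, do nothing if there are none, and delete the vector if there is one. If there are two, replace them by a non-zero combination orthogonal to $p$.

For a signed network these steps preserve entries in $\{0,\pm1\}$. So we may take for $\mathcal Y$ all spans of disjointly supported $\{0,\pm1\}$-vectors. This is a Dowling lattice [7].

**Rings.** We use a periodic version of non-crossing partitions [13]. Two disjoint sets of integers *cross* if there are $b_1<b_2<b_3<b_4$ with $b_1,b_3$ in one and $b_2,b_4$ in the other. A *pattern* is a collection of disjoint, non-empty, finite, pairwise non-crossing sets of integers that is invariant under translation by $\pm m$.

Each member $C$ of a pattern has diameter less than $m$. Indeed, let $u=\min C$ and $u'=\max C$. If $u'=u+m$, then $C$ meets $C+m$. If $u'>u+m$, then $u<u+m<u'<u'+m$ is a crossing. Hence there are finitely many patterns.

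Write each integer as $b=i(b)+m\,\ell(b)$ with $1\le i(b)\le m$. Given a pattern, choose one member $C$ from each translation class and form a vector

$$\sum_{b\in C}\pm\gamma^{\ell(b)}e_{i(b)}$$

with arbitrary signs. Translating $C$ only rescales this vector, and different classes give disjoint supports. Let $\mathcal Y$ be the finite family of spans obtained in this way. The pattern of all singletons gives $R^m$.

The first operation above turns the integers congruent to $i$ into singletons. Deleting a basis vector deletes a translation class. Both changes yield patterns.

It remains to consider a column $p$ that is not orthogonal to two basis vectors. Its support is $\{i(b),i(b+1)\}$ for some $b$, where $b\in C$ and $b+1\in C'$ for members $C,C'$ of different classes. The definition of a ring gives

$$|\gamma^{\ell(b)}p_{i(b)}|=|\gamma^{\ell(b+1)}p_{i(b+1)}|.$$

So the required combination is the sum or the difference of the vectors of $C$ and $C'$, which is a vector of $C\cup C'$. We therefore merge $C+km$ with $C'+km$ for every integer $k$.

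One such merger creates no crossing. To see this, let $c<c'$ belong to a third member. Each of $C,C'$ lies wholly inside or wholly outside $[c,c']$, and the consecutive integers $b,b+1$ lie on the same side. A crossing after all the mergers would involve at most two of them, which can be performed in succession. Thus the result is a pattern.

**The last assertion.** Let a block of rank three have a finite closed family $\mathcal L$. This family contains $0$ and $U$, hence all spaces $Rp+Rq$ and $\ker h\cap\ker h'$. Transport along an edge adds $Rp$ or intersects with $\ker h$. So $\mathcal L$ contains all the marked lines in $U_{h_0}$, which are the lines of $\mathcal P'$ and the kernels of $\mathcal H'$. There are at least three of them, since otherwise $S'$ would split, contrary to Lemma 3.6 (whose proof does not use the present lemma). The group $\Gamma$ thus acts faithfully on a finite set. □

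### A.3 Proof of Lemma 3.6

**Availability.** For sets $K\subseteq U_h\cap rB$, the image of $K$ under (2) is $(K+[-s,s]p)\cap U_{h'}$, for one sufficiently large $s$. Hence every transport between two spaces $U_h$ is realizable.

Take distinct $p,q\in\mathcal P$ and a walk from $p$ to $h_0$. Let $h$ be its second vertex, and let $\tau$ be the transport along the rest of the walk. The class of $q$ is carried to $q_h=q-(h(q)/h(p))p\in U_h$. For $K\subseteq U_h$ and $s'\ge s|h(q)/h(p)|$,

$$K+[-s,s]q_h=\big(K+[-s,s]q+[-s',s']p\big)\cap U_h .$$

Conjugating this operation by $\tau$ realizes the addition of $[-s,s]\tau q_h$ on $U_{h_0}$. In the same way, conjugating the intersection with $\{|h'|\le s\}$ realizes the operations belonging to $\mathcal H'$. Finally, intersection with $U_{h_0}$ is intersection with $U$ followed by intersection with $\{|h_0|\le0\}$.

**Spanning.** Choose $p_0$ adjacent to $h_0$, scaled so that $h_0(p_0)=1$. For $p\ne p_0$ put $\bar p=p-h_0(p)p_0\in\mathcal P'$. For $h\ne h_0$ let $\bar h\in\mathcal H'$ be the restriction of $h$ to $U_{h_0}$. These elements span $U_{h_0}$ and its dual, so $S'$ is a frame. Also

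$$h(p)=h(p_0)h_0(p)+\bar h(\bar p). \tag{6}$$

**Connectedness.** Suppose $U_{h_0}=U_1\oplus U_2$ is a splitting of $S'$. Give $p\ne p_0$ type $i$ if $\bar p\in U_i$, and give $h\ne h_0$ type $i$ if $\bar h$ is non-zero on $U_i$. Both types occur. Call such a vertex *attached* if it is adjacent to $h_0$ or $p_0$, and scale it so that the corresponding value is 1. We claim that there cannot be attached vertices of both types. There are three cases.

- If they are vectors $p,q$, then the class of $q$ in $U_p$ is transported to $\bar q-\bar p\in\mathcal P'$. This vector lies in neither summand.
- If they are functionals $h,h'$, then the restriction of $h'$ to $U_h$ is transported along $h,p_0,h_0$ to $\bar h'-\bar h\in\mathcal H'$. This functional vanishes on neither summand.
- If they are a vector $p$ and a functional $h$, then $h(p)=1$ by (6). By (3), the cycle $h_0,p_0,h,p,h_0$ has holonomy $g(v)=v+\bar h(v)\bar p$. Choose $q\in\mathcal P'$ with $\bar h(q)\ne0$. Then $q$ and $\bar p$ lie in different summands, so $gq\in\mathcal P'$ lies in neither.

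Each case contradicts the splitting. Hence one type has no attached vertex. By (6), its vertices have no neighbors of the other type either. This contradicts the connectedness of $S$. □

### A.4 Proof of Lemma 3.7

Write $W=U_{h_0}$. We first turn realizable maps into instances.

Let $\Psi$ be realizable on $\mathcal K(V)$, and let $\delta>0$. The map $\Phi(K)=\Psi(K\cap\delta B)$ equals a single finite composition $O_1\circ\cdots\circ O_L$ of elementary operations of the frame of $M$, on all of $\mathcal K(V)$. Its innermost operations are the intersections defining $\delta B$. Let $\lambda_0,\lambda_1,\ldots$ be a bounded positive sequence. Multiplying every parameter $s$ in the composition by $\lambda_k$ gives $\Phi_k(K)=\lambda_k\Phi(K/\lambda_k)$. Put

$$K_\infty=\bigcap_{m\ge0}\Phi_0\circ\cdots\circ\Phi_m(\delta\lambda_mB).$$

We claim that $K_\infty$ is the set of feasible values of $v_1$ in a bounded instance of (1).

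Divide the periods after the first into seasons $k=0,1,\ldots$ of length $L$. The periods of season $k$ follow the operations $O_1,\ldots,O_L$ in this order, with parameters multiplied by $\lambda_k$. For the addition of $[-s,s]p$, only the activity $p$ may run, at a level in $[-s,s]$. For the intersection with $\{|h|\le s\}$, no activity runs and we require $|h(v_t)|\le s$. In either case, the operation maps $K$ to the set of $v_{t-1}$ from which some $v_t\in K$ can be reached. By compactness, $K_\infty$ is the set of $v_1$ with an infinite continuation.

Each season ends in $\delta\lambda_kB$ and consists of $L$ uniformly bounded steps. So all trajectories are uniformly bounded, and the unspecified components of the $b_t$ can be set to one large constant without effect. Finally, choose $a_1$ so large that $M[-a_1,a_1]\supseteq K_\infty$. This proves the claim. Since $K_\infty$ is an affine image of $F_1$ and $M$ is not wild, $K_\infty$ must be a polytope.

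**Part 1.** Suppose that no positive power of $g$ fixes $Rq$. Then the lines $Rg^kq$ are distinct. Choose $0<\theta<1$ with $\theta\|g\|\le1/2$, using the maximum norm on $W$. Set

$$\Psi(K)=g(K\cap W)+[-1,1]q,\qquad\lambda_k=\theta^k,\qquad\delta=2\|q\|.$$

The map $\Psi$ is realizable by Lemma 3.6. Let $Z=\sum_{j\ge0}\theta^j[-1,1]g^jq\subseteq\delta B$. Then $\Phi_k(\theta^{k+1}Z)=\theta^kZ$, so $Z\subseteq K_\infty$ by monotonicity. Conversely,

$$\Phi_0\circ\cdots\circ\Phi_m(\delta\lambda_mB)\subseteq Z+\delta\theta^mg^{m+1}(B\cap W),$$

and the last summand shrinks to $\{0\}$. Thus $K_\infty=Z$.

A polytope with a segment as a Minkowski summand has an edge parallel to that segment: take the preimage of a vertex under projection along the segment. The set $Z$ has such summands in infinitely many directions, a contradiction.

**Part 2.** Suppose $\rho\ne-1$. Replacing $g$ by its inverse if necessary, assume $0<|\rho|<1$. By Part 1, every member of $\mathcal P'$ lies in one of the two eigenspaces. Since $S'$ is connected, some $f\in\mathcal H'$ is non-zero on both. Therefore $f_k=f\circ g^k$ has the form $f'+\rho^kf''$ with $f',f''$ linearly independent. In particular, no two $f_k$ are proportional.

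Let $E$ be the Euclidean unit ball of $W$, and put $\lambda_k=\max_Ef_k$. This sequence is positive and has a positive limit. The powers $g^k$ are bounded, so we can choose $\delta$ with $g^{k+1}E\subseteq\delta\lambda_kB$ for all $k$. With the realizable map $\Psi(K)=g^{-1}(K\cap W)\cap\{|f|\le1\}$ we obtain

$$K_\infty=\{v\in W:\ |f_k(v)|\le\lambda_k\text{ and }g^{k+1}v\in\delta\lambda_kB\text{ for all }k\geq 0\}\supseteq E.$$

The maximizer of $f_k$ on $E$ is a boundary point of $K_\infty$ in $W$. Since $E$ is smooth, the only supporting hyperplane there is $\{f_k=\lambda_k\}$. If $K_\infty$ were a polytope, each of these infinitely many hyperplanes would define a facet, a contradiction. □

### A.5 Proof of Lemma 3.8

Use the notation of (3), with base $h$. Both $p'-p$ and the restriction of $h'$ to $U_h$ are non-zero.

Suppose $\rho=1$. Choose $q\in\mathcal P'$ with $h'(q)\ne0$. Since $h'(p'-p)=0$, the vectors $q$ and $p'-p$ are independent, and $g^kq=q+kh'(q)(p'-p)$. This contradicts Part 1 of Lemma 3.7.

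Hence $\rho\ne1$. Then $g$ is diagonalizable, with eigenvalue $\rho$ on $R(p'-p)$ and eigenvalue 1 on the non-zero space $U_h\cap U_{h'}$. Part 2 of Lemma 3.7 gives $\rho=-1$. □

### A.6 Proof of Lemma 3.9

First observe that triples pass from $S$ to $S'$. Given a triple of vectors, choose $p\in\mathcal P$ outside their plane. Their classes in $U_p$ are pairwise non-proportional and span a plane. Transporting all three along one walk gives a triple in $S'$. The statement for functionals is dual.

**Part 1.** Let $h(p_1)=h(p_2)=h(p_3)=1$ for distinct $p_1,p_2,p_3$. If these vectors are dependent, they form a triple, and the observation applies. Otherwise $p_2-p_1$, $p_3-p_1$ and $p_3-p_2$ form a triple in the derived frame based at $h$. The second statement is dual.

**Part 2.** Suppose $S$ has triples of both kinds. By the observation and Lemma 3.6, we may pass to derived frames until the rank is three. Let the triple $p_1,p_2,p_3$ span the plane $X$. Scale the triple of functionals so that $h_1+h_2+h_3=0$, and let $Rz$ be their common kernel.

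For $p\in\mathcal P$ outside $Rz$, put $\sigma(p)=(h_1(p),h_2(p),h_3(p))$. This vector is non-zero with sum zero, so it has at most one zero entry. Let $p,q$ be distinct. By Lemma 3.8, in any two positions where both $\sigma(p)$ and $\sigma(q)$ are non-zero, the ratios $\sigma_i(p)/\sigma_i(q)$ are negatives of each other. This has three consequences.

- No two vectors $\sigma(p)$ are proportional. In particular, for each $i$ at most one of them vanishes in position $i$.
- At most one of them has no zero entry, because three non-zero numbers cannot be pairwise negatives.
- If $\sigma(p)$ has no zero entry and $\sigma_i(q)=0$, then the two entries of $\sigma(p)$ outside position $i$ are equal. This can hold for at most one $i$, because the entries sum to zero.

It follows that at most three members of $\mathcal P$ lie outside $Rz$.

If $z\in X$, then two of $p_1,p_2,p_3$ lie outside $Rz$ and have proportional images under $\sigma$, which is impossible. So $z\notin X$. Since $\mathcal P$ spans $U$, we conclude that $\mathcal P=\{p_1,p_2,p_3,z\}$. The conclusion of Lemma 3.8 is self-dual, so likewise $\mathcal H=\{h_1,h_2,h_3,f\}$ with $\ker f=X$. Then the edge $fz$ is a component of the graph, contrary to connectedness. □

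### A.7 Proof of Lemma 3.10

We use only the conclusion of Part 2 of Lemma 3.7. It is preserved by conjugation and by taking inverse transposes, so it holds for the dual frame as well. We may therefore assume that each column of the block has at most two non-zero entries.

Let the block have $m\ge3$ rows. Form a connected multigraph on the rows, with one edge for each column $p$ that has two non-zero entries. Traversing this edge from $i$ to $k$ has *gain* $-p_k/p_i$, and the gain of a cycle is the product of the gains of its edges. Two parallel edges count as a cycle. Cycle gains are unchanged by scaling.

Suppose first that every cycle has gain $\pm1$. Scale the rows so that the edges of a spanning tree have gain $\pm1$. Then all edges do, and scaling the columns yields a signed network.

Otherwise let $C$ be a shortest cycle whose gain $\rho$ is not $\pm1$, and number its nodes $1,\ldots,k$ in order. Since $\rho\ne1$, its columns span the first $k$ coordinates. By connectedness the column space is $R^m$, so the space attached to row $i$ is $\{v:v_i=0\}$.

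By (2), transport from row $i$ to an adjacent row $j$ moves the entry in position $j$ into the empty position $i$, multiplied by the gain from $j$ to $i$. One circuit of $C$ starting at row 1 therefore permutes the positions $2,\ldots,k$ cyclically, with weights whose product is $\rho^{\pm1}$. It fixes the positions beyond $k$. The $(k-1)$th power of this holonomy multiplies positions $2,\ldots,k$ by $\rho^{\pm1}$ and fixes the others. Lemma 3.7 now forces $k=m$.

An edge between non-consecutive nodes would split $C$ into two shorter cycles whose gains multiply to $\rho$. This contradicts the choice of $C$. Since $k\ge3$, parallel edges have gains of equal absolute value. Scale the rows so that the edges between $i$ and $i+1$ have gain $\pm1$ for all $i<m$. Scaling the columns then yields a ring. □

### A.8 Proof of Corollary 3.11

Blocks and ranks can be computed in polynomial time. To test (c) for a block or its transpose, first check that each column has at most two non-zero entries, and form the multigraph of Section A.7. The matrix scales to a signed network exactly when scaling along a spanning tree makes all gains $\pm1$. Failing that, it scales to a ring exactly when the underlying simple graph is a cycle and parallel edges have gains of equal absolute value.

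To test (b), compute generators of $\Gamma$ from a spanning tree. Each is a product of $O(d+n)$ rational maps of the form (2). A finite subgroup of $PGL_2(Q)$ is cyclic or dihedral of order at most 12 [2]. Starting from the identity, multiply by generators until either no new element appears or thirteen distinct elements have been found. □

### A.9 Proof of Corollary 4.1

The matrix $\mathrm{Id}-A$ is invertible and has a connected graph, so it is a single block of rank $d$. Its columns all have at most two non-zero entries exactly for distribution systems. Its rows do exactly for assembly systems. In either case an undirected cycle in the digraph would have to be a directed cycle, so the digraph is a tree. Scaling along the tree gives (c). For $d\ge4$, Theorem 3.1 shows that there are no other tame cases.

For $d\le3$, the only remaining digraph has arcs $1\to2$, $2\to3$ and $1\to3$. The graph of its frame has six vertices and six edges. Its only cycle passes through rows 1, 2 and columns 2, 3, and has cross ratio $-A_{12}A_{23}/A_{13}$. If this number is not $-1$, the matrix is wild by Lemma 3.8. If it is $-1$, the holonomy (3) is an involution. Then $\Gamma$ has order two and (b) holds. □
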